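# Convex Control and Linear Programs of Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

We consider strongly convex control problems with linear dynamics, analytic data, and state and control constraints that satisfy Slater and independence conditions. A single linear program of size $O(\log^{2n+1}(1/\varepsilon))$ is shown to give the optimal cost within $\varepsilon$ at every initial state of a polytope in $R^n$. Primal or dual approximation in a fixed subspace can require dimension of order $\varepsilon^{-1/3}$. The polylogarithmic bound holds more generally for every subanalytic, strongly convex function with Lipschitz gradient on a polytope. These are existence theorems, and the constants depend on the problem.

## Introduction

Hager [8, 9] approximates a convex control problem by maximizing its Lagrange dual over a finite element space. Multipliers on a fixed grid give a concave program that serves every initial state, but the kinks at the contact points limit its order. The remedy proposed in [9, Section 3] is to let the grid points move. The trial functions then form a union of subspaces, and the program is no longer concave. Recent methods with geometric convergence also treat junction times as unknowns, and must first find the sequence of arcs [16].

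Is this loss of convexity necessary? For one initial state the question is empty, since any number is the value of a trivial program. We therefore ask for one convex program, with the initial state in its right side, that is accurate for all initial states at once. For analytic problems satisfying Hager's hypotheses uniformly, we prove that there are linear programs whose error decreases faster than every power of their size.

The closest earlier result is that of Ben-Tal and Nemirovski [2], who approximate conic quadratic constraints by linear programs of size $O(\log(1/\varepsilon))$. Helton and Nie [10] give exact semidefinite representations for sets defined by polynomials under curvature conditions. Neither result covers the value function of a control problem, which is generally transcendental and need not be twice differentiable. Our main tool is a covering of its domain by thin curved boxes on which the Hessian is analytic. The paper is arranged as follows:

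Section 1 — States the problem and the main theorems.

Section 2 — Shows that fixed subspaces cannot exceed third order in the cost.

Section 3 — Establishes the regularity of the value function.

Section 4 — Constructs the boxes.

Section 5 — Builds the linear programs.

## 1. The Problem and the Main Results

Given $\xi\in R^n$, let $V(\xi)$ be the value of the problem

$$\text{(C)}\qquad\text{minimize } C(x,u)=\int_0^1 f(x(t),u(t),t)\,dt$$

$$\text{subject to }\ \dot x=A(t)x+B(t)u,\quad K_c(u,t)\le0,\quad K_s(x,t)\le0,\quad x(0)=\xi .$$

Here $x$ is absolutely continuous, $u\in L^2(R^m)$, and $K_c,K_s$ are vector valued. Let $X\subset R^n$ be a convex polytope with nonempty interior. We assume:

**(1.1)** $A,B,f,K_c,K_s$ are real analytic near $R^n\times R^m\times[0,1]$.

**(1.2)** The components of $K_c(\cdot,t)$ and $K_s(\cdot,t)$ are convex, and the Hessian of $f$ in $(x,u)$ is at least $\alpha I$ for some $\alpha>0$.

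**(1.3)** For each $\xi\in X$, some continuous control and its trajectory satisfy all inequality constraints strictly on $[0,1]$.

Then (C) has a unique solution $(x_\xi,u_\xi)$ for $\xi\in X$. The last assumption is the independence condition of [9], made uniform in $\xi$:

**(1.4)** There is a compact set $\mathcal K$ containing $(x_\xi(t),u_\xi(t),t)$ for all $\xi\in X$ and $t\in[0,1]$, at each point of which the vectors $\nabla_uK_{c,j}$ and $B^T\nabla_xK_{s,i}$ of the binding constraints are linearly independent.

The dual function $\mathcal L_\xi(p,\lambda,\nu)$ is the infimum of

$$\mathcal J(x,u)=C(x,u)+\langle p,\dot x-Ax-Bu\rangle+\langle\lambda,K_c\rangle+\int_0^1K_s^T\,d\nu$$

over bounded $u$ and absolutely continuous $x$ with $x(0)=\xi$. Multipliers are feasible if $p$ has bounded variation, $0\le\lambda\in L^1$, and $\nu$ is nondecreasing with $\nu(1)=0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The letter $c$ denotes positive constants independent of $\varepsilon$ and $\xi$.

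A *linear program of size $N$* is a problem

$$\inf\{a^Tz:\ M_1z\le b+M_2\xi\}$$

with at most $N$ variables and $N$ inequalities, whose real coefficients $a,b,M_1,M_2$ do not depend on $\xi$.

**THEOREM 1.1.** *If (1.1)–(1.4) hold, then for each $\varepsilon\in(0,\frac12]$ there is a linear program of size at most $c\log^{2n+1}(1/\varepsilon)$ whose value $V_\varepsilon$ satisfies*

$$V(\xi)-\varepsilon\le V_\varepsilon(\xi)\le V(\xi)\quad\text{for all }\xi\in X.\tag{1.5}$$

We call a set or function *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions to a compact cube of functions analytic near that cube. It is closed under first-order definitions and admits $C^k$ cell decompositions [7]. Theorem 1.1 is deduced from the following result.

**THEOREM 1.2.** *Let $X\subset R^n$ be a convex polytope with nonempty interior. The conclusion of Theorem 1.1 holds for every definable, strongly convex function $V:X\to R$ with Lipschitz continuous gradient.*

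As in the dual method, the feedback control is recovered from a multiplier by pointwise minimization.

**COROLLARY 1.3.** *Assume (1.1)–(1.4), and let $\xi\in X$ be at distance at least $\sqrt\varepsilon$ from the boundary of $X$. Let $y$ be a subgradient of $V_\varepsilon$ at $\xi$, and let $\tilde u$ minimize $f(\xi,u,0)+y^TB(0)u$ subject to $K_c(u,0)\le0$. Then, for the continuous representative of $u_\xi$,*

$$|y-\nabla V(\xi)|+|\tilde u-u_\xi(0)|\le c\sqrt\varepsilon .$$

**REMARK 1.4.** Size of order $\log(1/\varepsilon)$ is necessary, by a face count like that in [2]. Along a line, the value of a program of size $N$ has at most $2^{N+1}$ affine pieces. Inside $X$, strong convexity and (1.5) limit each piece to length $c\sqrt\varepsilon$. We do not claim that the exponent $2n+1$ is optimal, or that the coefficients can be computed efficiently.

## 2. Fixed Subspaces

Consider the scalar problem

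$$f=\tfrac12(x^2+u^2),\qquad \dot x=u,\qquad x\ge1,\qquad X=[\cosh\tfrac14,\cosh\tfrac34].\tag{2.1}$$

For $\xi=\cosh\tau$ the optimal control is $u_\xi(t)=-\sinh((\tau-t)_+)$, with multipliers $p=u_\xi$ and $\dot\nu=1_{[\tau,1]}$. Conditions (1.1)–(1.4) hold.

**THEOREM 2.1.** *For every subspace $S\subset L^2$ of dimension $N\ge1$ there is $\xi\in X$ such that, in problem (2.1),*

$$V(\xi)-\mathcal L_\xi(p,\nu)\ge N^{-3}/c\quad\text{and}\quad C(x,u)-V(\xi)\ge N^{-3}/c$$

*for all feasible multipliers with $p\in S$ and all feasible pairs with $u\in S$. The constant $c$ is absolute.*

*Proof.* Strong convexity gives $C(x,u)-V(\xi)\ge\frac12\|u-u_\xi\|^2$. Also

$$\mathcal L_\xi\le\mathcal J(x_\xi,p)=\mathcal J(x_\xi,u_\xi)-\tfrac12\|p-u_\xi\|^2\le V(\xi)-\tfrac12\|p-u_\xi\|^2 .$$

It therefore suffices to find $\xi$ with $\operatorname{dist}(u_\xi,S)\ge N^{-3/2}/c$.

Divide $[\frac14,\frac34]$ into $2N$ intervals of length $h$ with midpoints $\tau_j$, and let $u_j$ be the optimal control for $\xi=\cosh\tau_j$. As distributions, $\ddot u_j-u_j=-\delta_{\tau_j}$. Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$. Put $\varphi_i(t)=\varphi((t-\tau_i)/h)$, and let $\omega_i$ be $\ddot\varphi_i-\varphi_i$ normalized in $L^2$. The $\omega_i$ are orthonormal, and $\langle u_j,\omega_i\rangle=-\rho\,\delta_{ij}$ with $\rho\ge h^{3/2}/c$.

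Orthogonal projection onto the span of the $\omega_i$ sends $u_j$ to $-\rho\omega_j$, and $S$ to a space $S'$ of dimension at most $N$. Since $\sum_j\operatorname{dist}(\omega_j,S')^2\ge N$, some $u_j$ is at distance at least $\rho/\sqrt2$ from $S$. ∎

## 3. Regularity of the Value Function

Throughout this section (1.1)–(1.4) hold. Put $K=(K_c,K_s)$, $G=\partial K_s/\partial x$, and

$$w(x,u,t)=-\big(K_c,\ \partial_tK_s+G(Ax+Bu)\big).$$

By (1.4) and compactness, there is $\delta>0$ such that the rows of the Jacobian $w_u$ with $|K_i|\le2\delta$ are uniformly independent on $\mathcal K$. Likewise, the controls in (1.3) can be taken from a finite list, with a common margin of feasibility.

We use [9, Theorems 1.1 and 1.2, Lemma 2.7]. These results provide feasible multipliers with $\mathcal L_\xi(p,\lambda,\nu)=V(\xi)$ and complementary slackness. The functions $u=u_\xi$, $p$, $\lambda$, $\nu$ and $q=G^T\nu-p$ are Lipschitz on $[0,1)$, and $q(1^-)=0$. With $\pi=(\lambda,-\nu)$, they satisfy

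$$\dot x=Ax+Bu,\qquad \dot q=-\nabla_xf-A^T(q-G^T\nu)+\dot G^T\nu,\tag{3.1}$$

$$\nabla_uf+B^Tq-w_u^T\pi=0.\tag{3.2}$$

The total derivative $\dot G$ is an analytic function of $(x,u,t)$. Extend $Y=(t,x,q,u,\pi)$ to $t=1$ by continuity.

For $0<t<1$, $K_i=0$ implies $w_i=0$. For a state constraint this holds because $K_i$ is maximal at $t$. Complementary slackness therefore gives

$$\pi_i\text{ is locally constant where }K_i<0,\text{ and hence where }w_i\ne0.\tag{3.3}$$

Inserting a strictly feasible pair into $\mathcal J$ bounds $\nu$ uniformly in $\xi$. Then (3.1) bounds $q$, and (3.2) with independence bounds $\lambda$. The closure $\mathcal Y$ of the set of all values of $Y$ is thus compact. On it, the derivative $H$ of the left side of (3.2) with respect to $u$ is symmetric and at least $\alpha I$.

For an index set $J$, let $W$ consist of the rows $J$ of $w_u$. Let $\Omega_J$ be the open set where $H>0$ and $W$ has full row rank. It contains the compact set

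$$\mathcal Y_J=\{Y\in\mathcal Y:\ K_i\ge-2\delta\text{ for }i\in J\}.$$

Suppose that $Y\in\Omega_J$ and $\dot\pi_i=0$ for $i\notin J$. Differentiating (3.2) and $w_J$ expresses $H\dot u-W^T\dot\pi_J$ and $W\dot u-\dot w_J$ as analytic functions of $Y$. Solving these equations gives

$$\dot Y=F_J(Y)+Z_J(Y)\dot w_J,\tag{3.4}$$

with $F_J,Z_J$ analytic on $\Omega_J$. The block of $Z_J$ belonging to $\pi_J$ is the symmetric positive definite matrix $(WH^{-1}W^T)^{-1}$.

A Lipschitz function has zero derivative almost everywhere on its zero set. Hence $\dot Y=F_J(Y)$ for almost every $t$, with $J$ the binding set at $t$. The curves $Y$ therefore have a common Lipschitz constant. Divide $[0,1]$ into a fixed number of *basic intervals* on which each $K_i$ varies by at most $\delta$. On a basic interval, let $J$ consist of the indices with $K_i\ge-\delta$ somewhere. Then throughout that interval

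$$Y\in\mathcal Y_J,\qquad K_i<-\delta\ \text{ for }i\notin J.\tag{3.5}$$

The next lemma is related to the stability theory of [6].

**LEMMA 3.1.** *$V$ is strongly convex on $X$ and has a Lipschitz continuous gradient.*

*Proof.* The function $V$ is convex and finite near $X$, so it is continuous on $X$. Averaging two solutions gives

$$V\Big(\frac{\xi+\xi'}2\Big)\le\frac{V(\xi)+V(\xi')}2-\frac\alpha8\|(x_\xi,u_\xi)-(x_{\xi'},u_{\xi'})\|^2 .$$

By the state equation and the embedding $H^1\subset C^0$, the last norm is at least $|\xi-\xi'|/c$. This proves strong convexity.

Given $\zeta\in R^n$, we next construct a solution $(\hat x,\hat u)$ of the state equation, linear in $\zeta$, such that

$$\hat x(0)=\zeta,\qquad|\hat x|+|\hat u|\le c|\zeta|,\qquad|\hat K_i|\le c|\zeta|\,|K_i|.\tag{3.6}$$

Here $K_i$ is evaluated along $(x_\xi,u_\xi)$, and $\hat K_i$ is its derivative in the direction $(\hat x,\hat u)$.

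Proceed through the basic intervals in order. For state constraints, the last inequality holds at the left end of the current interval, by induction or by (1.3). Thus $\hat K_i=\kappa_iK_i$ there with $|\kappa_i|\le c|\zeta|$, where we take $\kappa_i=0$ if $K_i=0$. For $i\in J$, impose $\hat K_i=0$ on the control constraints and $\frac d{dt}\hat K_i=\kappa_i\dot K_i$ on the state constraints. These conditions prescribe $W\hat u$ as a bounded linear function of $(\hat x,\kappa)$. The right inverse $W^T(WW^T)^{-1}$ turns them into a linear differential equation for $\hat x$ with bounded coefficients. The last inequality in (3.6) follows by construction for $i\in J$, and from (3.5) for $i\notin J$.

For small $\zeta$, the pair $(x_\xi+\hat x,u_\xi+\hat u)$ violates the constraints by at most $c|\zeta|^2$. If $\xi+\zeta\in X$, it becomes feasible when mixed, with weight $c|\zeta|^2$, with a strictly feasible pair starting at $\xi+\zeta$. Hence $V(\xi+\zeta)\le V(\xi)+\ell_\xi(\zeta)+c|\zeta|^2$ with $\ell_\xi$ linear. The central second differences of $V$ thus lie between $0$ and $c|\zeta|^2$, so $\nabla V$ is Lipschitz. ∎

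To prove definability we must count arcs. Brunovský [4] did so for quadratic problems with control constraints, Sussmann [15] for piecewise analytic vector fields, and Albrecht and Berg [1] for geodesics with one analytic obstacle. Several state constraints require the two lemmas in the Appendix.

**LEMMA 3.2.** *The interval $[0,1]$ is a union of at most $c$ intervals on each of which, for some $J$, $Y$ is an integral curve of $F_J$ lying in $\mathcal Y_J$.*

*Proof.* For $I\subset J$, say that an interval has *type* $(J,I)$ if on it $Y\in\mathcal Y_J$, $\pi_i$ is constant for $i\notin J$, and $w_i=0$ for $i\in J\setminus I$. Basic intervals have type $(J,J)$, and we want type $(J,\emptyset)$. It suffices to split an interval of type $(J,I)$, $I\ne\emptyset$, into boundedly many intervals with smaller $I$.

On such an interval (3.4) gives

$$\dot\pi_I=g(Y)+M(Y)\dot w_I,$$

with $g,M$ analytic and $M$ symmetric positive definite. By (3.3), $\dot w_I^T\dot\pi_I=0$ almost everywhere, so $|\dot w_I|\le c|g|$. Put $g_1=g$, and let $g_{j+1}$ be the derivative of $g_j$ along $F_J$. Then (3.4) yields

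$$\Big|\frac d{dt}g_j(Y)-g_{j+1}(Y)\Big|\le c_j|g_1(Y)|.$$

The ring of analytic germs is Noetherian. So near each point of $\mathcal Y_J$, the components of some $g_{N+1}$ lie in the ideal generated by those of $g_1,\dots,g_N$. Differentiating along $F_J$ gives the same for every larger $N$. By compactness, one $N$ satisfies $|g_{N+1}|\le c\sum_{j\le N}|g_j|$ on all of $\mathcal Y_J$.

Lemma A1 now applies to $g(Y)$. Since $M(Y)$ is uniformly Lipschitz in $t$, Lemma A2 applies on each of boundedly many subintervals. We obtain boundedly many intervals on each of which, for some $i\in I$, either $w_i=0$ or $\pi_i$ is constant. Their types are $(J,I\setminus\{i\})$ or $(J\setminus\{i\},I\setminus\{i\})$. ∎

**COROLLARY 3.3.** *$V$ is definable on $X$.*

*Proof.* Cover each $\mathcal Y_J$ by finitely many closed cubes in $\Omega_J$. For small $s_0>0$, the flow of $F_J$ and the integral of $f$ along it are analytic near each product of a cube with $[0,s_0]$.

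Consider continuous chains of at most $N_0$ such flow arcs that start at $(t,x)=(0,\xi)$, end at $t=1$, and satisfy $K\le0$. They form a definable family with definable cost, and each gives a feasible pair for (C). By Lemma 3.2, for a fixed large $N_0$ the family contains the optimal pair for every $\xi\in X$. Thus $V(\xi)$ is the least cost in this family. ∎

## 4. Thin Boxes

Let $Q=[-1,1]^n$. A function on $Q$ is *$c$-analytic* if it extends holomorphically, with modulus at most $c$, to the complex $1/c$-neighborhood of $Q$. A *$c$-box* is a $C^1$ map $\psi:Q\to R^n$ with Jacobian

$$\psi'(a)=L(a)\Delta,\tag{4.1}$$

where $L$ is $c$-analytic, $|L^{-1}|\le c$ on $Q$, and $\Delta$ is a constant diagonal matrix with entries in $(0,c]$. The entries of $\Delta$ may be arbitrarily small and unequal.

Coverings by polylogarithmically many analytic charts originate with Yomdin; see [3, 5]. Cells with Lipschitz walls appear in [12, 14]. Condition (4.1) asks for both features at once. We start from the preparation theorem of Parusiński and of Lion and Rolin.

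**THEOREM 4.1 [13, 14].** *Let $\Phi(z,\tau)$ be a definable map on $U\subset R^N\times R$. Then $U$ has a finite partition into definable cylinders, in each of which the nonempty $\tau$-fibers are all points or all open intervals. On a cylinder of the second kind there is a definable $\vartheta(z)$, whose graph misses the cylinder, such that each component of $\Phi$ has the form*

$$b_0|\tau-\vartheta|^{\rho}\,E\big(b_1|\tau-\vartheta|^{\sigma},\ b_2|\tau-\vartheta|^{-\sigma},\ b_3,\dots,b_l\big).$$

*Here $\rho,\sigma$ are rational and the $b_j$ are definable functions of $z$. The argument of $E$ ranges over a bounded set, and $E$ is analytic and nowhere zero near the closure of that set.*

**THEOREM 4.2.** *Let $\Phi$ be a bounded definable map on $U\subset R^k\times[0,1]^n$, and let $U_s$ be the fiber of $U$ over $s\in R^k$. There is a constant $c$ such that, for all $s$ and $\varepsilon\in(0,\frac12]$, one can find at most $c\log^n(1/\varepsilon)$ $c$-boxes $\psi$ with the following properties:*

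*(i) $\psi(Q)\subset U_s$, and $\Phi(s,\psi(\cdot))$ is $c$-analytic.*

*(ii) The images cover $U_s$ except for a set of measure at most $c\varepsilon$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial.

Apply Theorem 4.1 once for each $i$, with $x_i$ in the role of $\tau$. Let $\Sigma_s\subset[0,1]^n$ be the closure of the set of end points of all the resulting fibers over $s$, point fibers included. This is a definable family of sets of dimension less than $n$. Let $d(x)$ be the $\ell^1$ distance from $x$ to $\Sigma_s$. If $x\in U_s$ and $d(x)>0$, then the segment $\{x+\tau e_i:|\tau|<d(x)\}$ lies in one cylinder of the $i$-th partition.

*Step 1. Slabs.* Put $\kappa=1/(6n)$ and $r_j=n(1+\kappa)^{-j}$ for $j\ge1$. For $r>0$ and $e=\pm e_i$, define

$$T_e(s,r)=\{y\in U_s:\ d(y+\tau e)=r+\tau\ \text{ for }|\tau|\le\kappa r\}.$$

We claim that $U_s\setminus\Sigma_s$ is covered by the slabs

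$$\{y+\tau e:\ y\in T_e(s,r_j),\ |\tau|\le r_j/2\}.\tag{4.2}$$

Given $x\in U_s\setminus\Sigma_s$, take a nearest point $\bar x\in\Sigma_s$ and choose $e$ with $e^T(x-\bar x)\ge d(x)/n$. Then

$$d(x-\tau e)=d(x)-\tau\quad\text{for }0\le\tau\le d(x)/n.$$

One inequality follows by comparison with $\bar x$, and the other because $d$ is 1-Lipschitz. Choose $j$ with $(1+\kappa)r_j\le d(x)<(1+\kappa)^2r_j$, and put $\tau_0=d(x)-r_j$. Then $\kappa r_j\le\tau_0\le3\kappa r_j\le r_j/2$ and $\tau_0+\kappa r_j\le d(x)/n$. Hence $x-\tau_0e\in T_e(s,r_j)$, which proves the claim.

*Step 2. Bounded slopes.* Fix $e=\pm e_i$ and write $x=(x',x_i)$. Suppose that $x,y\in T_e(s,r)$ and $|x_i-y_i|\le\kappa r$. Then $d(x',y_i)$ differs from $r=d(y)$ by exactly $|x_i-y_i|$, so

$$|x_i-y_i|\le|x'-y'|_{\ell^1}.\tag{4.3}$$

In particular, the fibers of $T_e$ over $x'$ are finite. By cell decomposition, the family $T_e$ is a finite union of definable graphs $x_i=\theta(s,r,x')$, $x'\in U'_{s,r}$, each lying in one cylinder of the $i$-th partition.

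Replace $U'_{s,r}$ by the set of its interior points near which $\theta$ is $C^1$ in $x'$. This removes only a null set from the slabs (4.2). By (4.3), the partial derivatives of $\theta$ in $x'$ are bounded by $1$.

*Step 3. Induction.* Parametrize the slab around one graph by $x_i=\theta+ra_n/2$, $|a_n|\le1$. The interval $(\theta-r,\theta+r)$ lies in the fiber of the cylinder, so $|\theta-\vartheta|\ge r$. Therefore

$$|x_i-\vartheta|=|\theta-\vartheta|(1+\mu a_n),\qquad \mu=\frac r{2(\theta-\vartheta)},\qquad|\mu|\le\tfrac12 .$$

On the slab each component of $\Phi$ equals

$$\beta_0(1+\mu a_n)^\rho E\big(\beta_1(1+\mu a_n)^\sigma,\ \beta_2(1+\mu a_n)^{-\sigma},\ \beta_3,\dots,\beta_l\big),\tag{4.4}$$

with $\beta_j$ definable in $(s,r,x')$. Setting $a_n=0$ shows that $\beta_1,\dots,\beta_l$ are bounded. So is $\beta_0$, because $\Phi$ and $1/E$ are bounded.

Apply the induction hypothesis to $U'$, with parameters $(s,r)$, and to the bounded map formed by $\nabla_{x'}\theta$, $\mu$ and all the $\beta_j$. Each resulting box $\hat\psi$, with Jacobian $\hat L\hat\Delta$, gives a map

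$$\psi(a',a_n)=\big(\hat\psi(a'),\ \theta(s,r,\hat\psi(a'))+ra_n/2\big).$$

Up to the order of the rows,

$$\psi'=\begin{pmatrix}\hat L&0\\ \nabla_{x'}\theta^T\hat L&1\end{pmatrix}\begin{pmatrix}\hat\Delta&0\\0&r/2\end{pmatrix}.$$

So for $r=r_j$, $\psi$ is a $c$-box in $U_s$. Since $1+\mu a_n\ge\frac12$ on $Q$, the factor before $E$ in (4.4) and the argument of $E$ are $c$-analytic. On $Q$ that argument lies in a fixed compact set near which $E$ is analytic. By Cauchy's estimates it stays close to this set on a smaller complex neighborhood of $Q$, of fixed width. This proves (i).

Use these boxes for the $O(\log(1/\varepsilon))$ indices with $r_j\ge\varepsilon$. The uncovered parts of the corresponding slabs have total measure at most $c\varepsilon\sum_jr_j\le c\varepsilon$. The remaining slabs have total measure at most $c\sum_{r_j<\varepsilon}r_j\le c\varepsilon$. This proves (ii) and the bound on the number of boxes. ∎

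## 5. The Linear Programs

Let $V$ satisfy the hypotheses of Theorem 1.2, and define

$$D(x,y)=V(x)-V(y)-\nabla V(y)^T(x-y).$$

Following the principle of Yannakakis [17], we obtain a linear program from a nonnegative factorization of $D$. The first lemma is the folding device of [2], in a form close to that of [18].

**LEMMA 5.1.** *There are $2k$ bounded nonnegative functions on $[0,1]$ such that, for each $\tau\in[0,1]$, some nonnegative combination of them is uniformly within $4^{-k}$ of $(\,\cdot-\tau)^2$.*

*Proof.* With $T(s)=|2s-1|$, we have

$$(s-\tau)^2=(2s-1)_+(1-2\tau)_++(1-2s)_+(2\tau-1)_++\tfrac14\big(T(s)-T(\tau)\big)^2 .$$

Apply this identity $k$ times. ∎

**LEMMA 5.2.** *There are at most $c\log^{2n+1}(1/\varepsilon)$ bounded nonnegative functions $\phi_j$ on $X$ such that, for each $y\in X$, some nonnegative combination of them is uniformly within $c\varepsilon$ of $D(\cdot,y)$.*

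*Proof.* We may assume that $X\subset[0,1]^n$ and that $\varepsilon$ is small. By cell decomposition, $V$ is $C^2$ on a definable open set $U\subset X$ of full measure. There $\Phi=\nabla^2V$ satisfies $I/c\le\Phi\le cI$. Apply Theorem 4.2 to $\Phi$, with $\varepsilon^n$ in place of $\varepsilon$. Every point of $X$ is then within $c\varepsilon$ of the image of a box.

Let $\eta>0$ be a small constant, fixed below. Subdivide $Q$ into a fixed number of equal cubes and rescale each to $Q$. We may then assume that $L$ and $\Phi\circ\psi$ are holomorphic on the polydisc $\mathcal P=\{|a_i|\le2\}$, and within $\eta$ of their values at $0$ there. The bounds on $L$, $L^{-1}$ and $\Phi$ are unaffected.

Fix a box and $y\in X$. Let $b\in Q$ minimize $D(\psi(\cdot),y)$, and put

$$\chi=\nabla V(\psi(b))-\nabla V(y),\qquad h=\Delta(a-b),\qquad a^\tau=b+\tau(a-b).$$

We integrate twice, as in [10], but along the curve $\psi(a^\tau)$:

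$$D(\psi(a),y)=D(\psi(b),y)+\chi^TL(b)h+\chi^TP(a)h+h^TH(a)h,\tag{5.1}$$

where

$$P(a)=\int_0^1\big(L(a^\tau)-L(b)\big)d\tau,\qquad H(a)=\int_0^1\!\!\int_0^\tau L(a^\sigma)^T\Phi(\psi(a^\sigma))L(a^\tau)\,d\sigma\,d\tau .$$

Both matrices are holomorphic on $\mathcal P$. They satisfy $|P|\le2\eta$ and $|H-H_0|\le c\eta$ there, with

$$H_0=\tfrac12L(0)^T\Phi(\psi(0))L(0)\ge I/c .$$

The second term of (5.1) is the derivative of $D(\psi(\cdot),y)$ at its minimizer, applied to $a-b$. Its coefficient of $a_i-b_i$ can be positive only if $b_i=-1$, and negative only if $b_i=1$. This term is therefore a nonnegative combination of the functions $1\pm a_i$.

The first term of (5.1) absorbs the bending of the box, which is measured by $P$. Indeed, strong convexity and the Lipschitz bound on $\nabla V$ give a constant $\kappa>0$ with

$$D(\psi(b),y)\ge|\psi(b)-y|^2/c\ge\kappa^2|\chi|^2 .$$

Put $\zeta=(H_0^{1/2}h,\ \kappa\chi)\in R^{2n}$, a uniformly bounded vector. Up to a nonnegative combination of $1$ and the $1\pm a_i$, the right side of (5.1) equals

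$$|\zeta|^2+\sum_{i,j}R_{ij}(a)\zeta_i\zeta_j,\tag{5.2}$$

where $|R_{ij}|\le c\eta$ on $\mathcal P$, with $c$ independent of $\eta$.

Expand $R_{ij}=\sum_\gamma R_{ij\gamma}m_\gamma$ in the monomials $m_\gamma=a_1^{\gamma_1}\cdots a_n^{\gamma_n}$. Cauchy's estimates give $|R_{ij\gamma}|\le c\eta2^{-|\gamma|}$. Fix $\eta$ so that $\sum_{i,j,\gamma}|R_{ij\gamma}|\le1$. Discarding the terms with $|\gamma|>k=\lceil2\log_2(1/\varepsilon)\rceil$ changes (5.2) by at most $c\varepsilon$ on $Q$. To each remaining term, with $\omega=\operatorname{sign}(R_{ij\gamma})\,m_\gamma$, apply the identity

$$\omega\zeta_i\zeta_j=\frac{1+\omega}4(\zeta_i+\zeta_j)^2+\frac{1-\omega}4(\zeta_i-\zeta_j)^2-\frac{\zeta_i^2+\zeta_j^2}2 .$$

The negative terms are absorbed by $|\zeta|^2$. So the truncation of (5.2) is a nonnegative combination, with bounded total weight, of the products

$$(1\pm m_\gamma)(\zeta_i\pm\zeta_j)^2,\qquad|\gamma|\le k .$$

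Each $\zeta_i\pm\zeta_j$ has the form $\ell(a)-\tau$. Here $\ell$ is one of at most $8n^2$ linear forms determined by the box, and only the number $\tau$ depends on $y$. Both are uniformly bounded. After rescaling, Lemma 5.1 replaces each square, with error $c\varepsilon$, by a nonnegative combination of $2k$ functions of $\ell(a)$.

Thus each box carries at most $ck^{n+1}$ bounded nonnegative functions of $a$, independent of $y$, whose nonnegative combinations approximate every $D(\psi(\cdot),y)$ within $c\varepsilon$.

Finally, assign to each $x\in X$ one box and one $a\in Q$ with $|x-\psi(a)|\le c\varepsilon$. At $x$, give the functions of that box their values at $a$, and give the functions of all other boxes the value $0$. The functions $D(\cdot,y)$ are uniformly Lipschitz and there are at most $ck^n$ boxes, so the lemma follows. ∎

*Proof of Theorem 1.2.* Let $\mathcal W$ be the span of $1,x_1,\dots,x_n,V$ and the $\phi_j$, with the supremum norm on $X$. Its dimension $r$ is at most $c\log^{2n+1}(1/\varepsilon)$. By Auerbach's lemma, $\mathcal W$ has a basis $v_1,\dots,v_r$ of unit vectors whose coordinate functionals have norm one. Consider the following linear program in the unknown $\Lambda\in\mathcal W^*$:

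$$\text{minimize }\Lambda(V)\quad\text{subject to}\quad\Lambda(1)=1,\quad\Lambda(x_i)=\xi_i,\quad\Lambda(\phi_j)\ge0,\quad-1\le\Lambda(v_l)\le1 .$$

Evaluation at $\xi$ is feasible, so the value is at most $V(\xi)$.

Conversely, every feasible $\Lambda$ has norm at most $r$. By Lemma 5.2, $D(\cdot,\xi)$ is a nonnegative combination of the $\phi_j$ plus an element of $\mathcal W$ of norm at most $c\varepsilon$. Hence

$$\Lambda(V)-V(\xi)=\Lambda\big(D(\cdot,\xi)\big)\ge-cr\varepsilon\ge-c\sqrt\varepsilon .$$

Replacing $\varepsilon$ by $(\varepsilon/c)^2$ gives (1.5) and changes only the constant in the size bound. ∎

*Proof of Theorem 1.1.* By Lemma 3.1 and Corollary 3.3, Theorem 1.2 applies to the value function. ∎

*Proof of Corollary 1.3.* For $|\zeta|=\sqrt\varepsilon$, (1.5) and Lemma 3.1 give

$$y^T\zeta\le V_\varepsilon(\xi+\zeta)-V_\varepsilon(\xi)\le\nabla V(\xi)^T\zeta+c\varepsilon .$$

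Thus $|y-\nabla V(\xi)|\le c\sqrt\varepsilon$.

For the multipliers of Section 3, the dual function depends on the initial state only through the term $-p(0)^T\xi$, by [9, (2.6)]. Weak duality then gives $\nabla V(\xi)=-p(0)$. By (3.2) and complementary slackness, $u_\xi(0)$ solves the problem defining $\tilde u$ with $\nabla V(\xi)$ in place of $y$. That problem is uniformly strongly convex, so its solution is Lipschitz in $y$. ∎

## Appendix. Counting Arcs

A vector function $g$ is *$\eta$-straight* on an interval if there is a unit vector $e$, its *direction*, with $\big|g-|g|e\big|\le\eta|g|$ there. Zeros of $g$ are allowed. Constants $c$ below are independent of $\eta$. The first lemma is in the spirit of the vector Rolle theorem of [11].

**LEMMA A1.** *Let $g_1,\dots,g_N$ be Lipschitz on a compact interval of length at most one, and suppose that almost everywhere*

$$|\dot g_j-g_{j+1}|\le c_0|g_1|\quad(j<N),\qquad|\dot g_N|\le c_0\sum_j|g_j| .$$

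*For each $\eta>0$, the interval splits into subintervals on which $g_1$ is $\eta$-straight. Their number is bounded in terms of $\eta$, $c_0$ and $N$.*

*Proof.* We prove the assertion for $\Gamma_j=(g_1,\dots,g_j)$ and all $\eta$, by descending induction on $j$. If $|\dot\Gamma_j|\le c|\Gamma_j|$ on an interval, then $\Gamma_j$ either vanishes identically or has a Lipschitz direction, and the assertion is clear. This covers $j=N$.

Suppose that $\Gamma_{j+1}=(\Gamma_j,g_{j+1})$ is $\eta$-straight with direction $(e',e'')$, where $\eta$ is small. If $|e'|\ge\frac12$, then $|\dot\Gamma_j|\le c|\Gamma_j|$ and we are done. Otherwise $g_{j+1}$ is $c\eta$-straight. Write

$$\dot\Gamma_j=\mathcal B(t)\Gamma_j+(0,\dots,0,g_{j+1})$$

with $\mathcal B$ bounded and measurable. On subintervals of length at most $\eta$, the fundamental matrix $\Psi$ of $\mathcal B$ is $I+O(\eta)$. Hence $v=\Psi^{-1}\Gamma_j$ has a $c\eta$-straight derivative, with some direction $e$.

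The function $s=e^Tv$ is nondecreasing, and $v^\perp=v-se$ satisfies $|\dot v^\perp|\le c\eta\dot s$. If $t_0$ minimizes $|s|$, then

$$|v^\perp(t)-v^\perp(t_0)|\le c\eta|s(t)-s(t_0)|\le c\eta|v(t)| .$$

So $\Gamma_j$ agrees with $s(t)e+v^\perp(t_0)$ up to relative error $c\eta$. The latter function moves monotonically along a line, and is therefore $\eta$-straight on each of $O(1/\eta)$ intervals. On these $\Gamma_j$ is $c\eta$-straight. Since $\eta$ is arbitrary, the induction is complete. ∎

**LEMMA A2.** *For every compact set $\mathcal M$ of symmetric positive definite matrices there are $\eta>0$ and $k$ with the following property. Let $w,\pi$ be Lipschitz on a compact interval, and suppose that almost everywhere*

$$\dot\pi=g+M\dot w,\qquad w_i\dot\pi_i=0\ \text{ for all }i .$$

*If $g$ is $\eta$-straight and $|M(t)-M_0|\le\eta$ for some fixed $M_0\in\mathcal M$, then the interval splits into at most $k$ subintervals on each of which some $w_i$ vanishes identically or some $\pi_i$ is constant.*

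*Proof.* By compactness, we may fix $M_0$ and the direction $e$ of $g$, and let all constants depend on them. Put $\rho=|g|$ and $a=-M_0^{-1}e$. From now on, lengths and projections refer to the inner product $(v,v')=v^TM_0v'$.

Let $E(t)$ be the coordinate subspace spanned by the indices with $w_i(t)\ne0$, and let $a_E$ be the projection of $a$ on it. Almost everywhere, $\dot w\in E$ and $v^T(g+M\dot w)=0$ for all $v\in E$. For small $\eta$ this gives $|\dot w|\le c\rho$, and then

$$\dot w=\rho\,\big(a_E+O(\eta)\big).\tag{A1}$$

Let $P=\{i:e_i\ne0\}$. Then $a_E\ne0$ exactly when $w_P\ne0$, and there are only finitely many subspaces $E$. The function $(a,w)=-e^Tw$ depends only on $w_P$. By (A1),

$$|\dot w_P|\le c\,\frac d{dt}(a,w)$$

where $w_P\ne0$. Both sides vanish almost everywhere on the set where $w_P=0$. Consequently $w_P$ vanishes identically between any two of its zeros. It remains to treat at most two intervals on which $w_P\ne0$.

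On such an interval put $\omega=w/|w|$ and $\beta=(a,\omega)$. Let $\gamma$ be the component of $a_E$ orthogonal to $\omega$, and let $Z$ be the finite set of points $\pm a_E/|a_E|$ with $a_E\ne0$. Then

$$\dot\omega=\frac\rho{|w|}\big(\gamma+O(\eta)\big),\qquad\dot\beta=(\gamma,\dot\omega),\qquad|\gamma|\ge\operatorname{dist}(\omega,Z)/c .$$

It follows that

$$\dot\beta\ge\operatorname{dist}(\omega,Z)\,|\dot\omega|/c\quad\text{whenever }\operatorname{dist}(\omega,Z)\ge c\eta .\tag{A2}$$

In particular, $\beta$ can decrease only while its value lies in a fixed set of measure at most $c\eta$. Its net decrease over any time interval is therefore at most $c\eta$.

Choose $\sigma>0$ so that every ball of radius $\sigma$ centered on the unit sphere misses some coordinate hyperplane. Suppose that $t_1<t_2$ and $|\omega(t_2)-\omega(t_1)|\ge\sigma$. Put $\sigma'=\sigma/(3\#Z+3)$. The range $[0,\sigma]$ contains an interval of length $\sigma'$ at distance at least $\sigma'$ from all the numbers $|z-\omega(t_1)|$, $z\in Z$. While $|\omega(t)-\omega(t_1)|$ crosses this interval, $\omega$ travels at least $\sigma'$ and stays at distance at least $\sigma'$ from $Z$. For small $\eta$, (A2) gives

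$$\beta(t_2)-\beta(t_1)\ge\sigma'^2/c-2c\eta\ge\sigma'^2/(2c).$$

Since $|\beta|\le|a|$, only boundedly many such moves can occur in succession. The interval thus splits into boundedly many pieces on each of which $\omega$ stays in a ball of radius $\sigma$. On each piece some $w_i$ does not vanish, and the corresponding $\pi_i$ is constant. ∎
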